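# A short convergence proof for a viscosity proximal method for equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that a viscosity proximal method converges strongly to a common solution of a monotone equilibrium problem and a nonexpansive fixed point problem. We assume that such a solution exists, that the bifunction satisfies the usual convexity and semicontinuity conditions, and that the viscosity parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\alpha_{n+1}\to1$. The proof averages the iterates and never estimates $\|x_{n+1}-x_n\|$. As a result, the proximal parameters need only be bounded away from zero.

## 1. Introduction and preliminaries

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem for $\phi:C\times C\to\mathbb R$ asks for a point $z\in C$ with
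$$\phi(z,y)\ge0,\qquad\forall y\in C.\tag{1.1}$$
We write $EP(\phi)$ for its solution set, and $F(T)$ for the fixed point set of a mapping $T$.

**Examples of problem (1.1)**

(1) For $\phi(x,y)=h(y)-h(x)$, the solutions are the minimizers of $h$ on $C$.

(2) For $\phi(x,y)=\langle Bx,y-x\rangle$, problem (1.1) is the variational inequality for $B:C\to H$.

Building on Blum and Oettli [4] and Combettes and Hirstoaga [7], Takahashi and Takahashi [12] approximated a point of $F(T)\cap EP(\phi)$, with $T$ nonexpansive, by a viscosity method. Strong convergence of the variant (2.1) below is the main theorem of [15].

The proofs we know of such results follow the pattern of Wittmann [13] and Xu [14]; see [12, 15], Aoyama et al. [1] and May [9]. One compares the mappings used in consecutive steps and applies a recursion lemma to get $\|x_{n+1}-x_n\|\to0$. One then shows that the residuals vanish, invokes demiclosedness, and applies the recursion lemma again. The first of these steps is the reason for the hypothesis $\sum|r_{n+1}-r_n|<\infty$ in [12, 15]. More freedom in the choice of $r_n$ is known for strongly quasi-nonexpansive $T$ (see [16, Theorem 3.1]), but that class excludes nonexpansive mappings as simple as $-I$.

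Our purpose is to prove [15, Theorem 2.1] without comparing consecutive steps. A single inequality bounds the squared error by an affine function of a weighted mean of the iterates, up to a vanishing term. It is therefore enough to locate the weak cluster points of the means, and a telescoping sum does this. The hypothesis $\sum|r_{n+1}-r_n|<\infty$ is not needed.

Locating cluster points of means by telescoping is the idea behind the nonlinear ergodic theorems of Baillon [2] and Brézis and Browder [5]; see Passty [10] for resolvents. Means also enter the analysis of Halpern's iteration by Shioji and Takahashi [11] and by Kohlenbach and Leuştean [8], where they are used together with $\|x_{n+1}-x_n\|\to0$. What we add is the observation that the weights supplied by the error inequality itself make that property unnecessary.

We use only the Banach contraction principle and the following textbook facts (see [3]):

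- Bounded closed convex subsets of $H$ are weakly compact and weakly sequentially compact.
- A lower semicontinuous convex function $C\to\mathbb R$ is weakly lower semicontinuous and has a continuous affine minorant.
- The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $\langle x-P_Dx,z-P_Dx\rangle\le0$ for $x\in H$, $z\in D$.

The conditions on $\phi$ are those of [15]. For all $x,y,z\in C$:

(A1) $\phi(x,x)=0$;

(A2) $\phi(x,y)+\phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

(A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

The three lemmas below are classical in substance, and we prove them in full. The first consists of Minty's argument and the half-space description of $F(T)$ (see [4, 3]).

**Lemma 1.1.** *Let $\phi$ satisfy (A1)–(A4), let $T:C\to H$ be nonexpansive, and let $z\in C$. Then:*

(1) *$z\in EP(\phi)$ if and only if $\phi(y,z)\le0$ for all $y\in C$;*

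(2) *$z\in F(T)$ if and only if $g_y(z):=\|z-Ty\|^2-\|z-y\|^2\le0$ for all $y\in C$.*

*Each $g_y$ is continuous and affine. In particular, $F(T)\cap EP(\phi)$ is closed and convex.*

**Proof.** (1) Necessity follows from (A2). Conversely, for $y\in C$ and $t\in(0,1)$, put $y_t=ty+(1-t)z$. Then
$$0=\phi(y_t,y_t)\le t\phi(y_t,y)+(1-t)\phi(y_t,z)\le t\phi(y_t,y),$$
and (A3) gives $\phi(z,y)\ge0$.

(2) Necessity is nonexpansiveness. For sufficiency, take $y=z$. Finally, $g_y$ is affine because the terms $\|z\|^2$ cancel. □

The second lemma, due to [4, 7], serves only to show that the iteration is well defined. The quadratic function in its proof is the one Brown and von Neumann [6] used for symmetric games.

**Lemma 1.2.** *Let $\phi$ satisfy (A1)–(A4), and let $x\in H$ and $r>0$. Exactly one $u\in C$ satisfies*
$$\phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C.$$

**Proof.** The solutions form the set $EP(\psi)$, where $\psi(y,z)=r\phi(y,z)+\langle z-y,y-x\rangle$. This function satisfies (A1)–(A4), and even
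$$\psi(y,z)+\psi(z,y)\le-\|y-z\|^2,\tag{1.2}$$
which gives uniqueness.

Put $\theta(y,z)=\psi(y,z)+\frac12\|y-z\|^2$ and $D_y=\{z\in C:\theta(y,z)\le0\}$. By Lemma 1.1(1), a point common to all the $D_y$ lies in $EP(\psi)$. Each $D_y$ is closed and convex, and it is bounded because $\psi(y,\cdot)$ has a continuous affine minorant. By weak compactness, it suffices to show that any finitely many sets $D_{y_1},\dots,D_{y_m}$ meet.

Let $A$ be the matrix $(\theta(y_i,y_j))$. By (1.2), $s\cdot As\le0$ for all $s\in\mathbb R^m_+$. Let $t$ minimize $|(At)^+|^2$ over the probability vectors, where $^+$ is the coordinatewise positive part, and put $s=(At)^+$. The first-order condition gives $s\cdot At'\ge s\cdot At=|s|^2$ for every probability vector $t'$. If $s\ne0$, the choice $t'=s/\sum_is_i$ contradicts $s\cdot As\le0$. Hence $s=0$, and convexity yields $\theta(y_i,\sum_jt_jy_j)\le(At)_i\le0$ for every $i$. □

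Given $\{\lambda_n\}\subset(0,1)$, define
$$W_0=w_0=1,\qquad W_{n+1}=\frac{W_n}{1-\lambda_n},\qquad w_{n+1}=W_{n+1}-W_n=\lambda_nW_{n+1}.\tag{1.3}$$
The *means* of a sequence $\{b_n\}$ of numbers or vectors are the convex combinations
$$\bar b_n=\frac1{W_n}\sum_{k=0}^nw_kb_k.$$
We call $\{b_n\}$ *null in mean* if $\bar b_n\to0$.

**Lemma 1.3.** *Suppose that $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\lambda_n/\lambda_{n+1}\to1$. Let $\{b_n\}$ be a real sequence.*

(1) *If $b_n\to0$, then $\{b_n\}$ is null in mean.*

(2) *If $\{b_n\}$ is bounded, then $\{b_n-b_{n+1}\}$ is null in mean.*

**Proof.** We have $W_n\ge\exp(\sum_{k<n}\lambda_k)\to\infty$. So any fixed finite set of terms contributes $o(1)$ to $\bar b_n$, which gives (1). For (2), sum by parts:
$$\frac1{W_n}\sum_{k=0}^nw_k(b_k-b_{k+1})=\frac{b_0-w_nb_{n+1}}{W_n}+\frac1{W_n}\sum_{k=1}^nw_k\Big(1-\frac{w_{k-1}}{w_k}\Big)b_k .$$
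The first term on the right tends to $0$ because $w_n/W_n=\lambda_{n-1}\to0$. The second tends to $0$ by (1), because $w_k/w_{k+1}=(1-\lambda_k)\lambda_{k-1}/\lambda_k\to1$. □

## 2. Main results

The following is [15, Theorem 2.1] with the hypothesis $\sum|r_{n+1}-r_n|<\infty$ removed.

**Theorem 2.1.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $\phi:C\times C\to\mathbb R$ satisfy (A1)–(A4). Let $T:C\to H$ be nonexpansive with $\Omega:=F(T)\cap EP(\phi)\ne\emptyset$, and let $f:H\to H$ be a contraction with constant $\alpha\in(0,1)$. Assume that*

(i) *$\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\alpha_{n+1}\to1$;*

(ii) *$r_n\ge r$ for all $n$, where $r>0$.*

*Then, for each $x_0\in H$, the relations*
$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\qquad\forall y\in C,\\[2mm] x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)Tu_n\end{cases}\tag{2.1}$$
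*determine sequences $\{u_n\}\subset C$ and $\{x_n\}\subset H$. Both converge strongly to the unique point $x_*$ with $x_*=P_\Omega f(x_*)$.*

**Proof.** The sequences are well defined by Lemma 1.2. By Lemma 1.1 the projection $P_\Omega$ exists, and the contraction $P_\Omega f$ has a unique fixed point $x_*$. Put
$$\lambda_n=(1-\alpha)\alpha_n,\qquad v=\frac{f(x_*)-x_*}{1-\alpha},\qquad a_n=\|x_n-x_*\|^2,\qquad d_n=\|x_n-u_n\|.$$
Then $\langle v,z-x_*\rangle\le0$ for all $z\in\Omega$. All means are formed with this $\{\lambda_n\}$, to which Lemma 1.3 applies by (i). The argument has three steps.

**(I) The error inequality.** By (2.1) and (A2),
$$r_n\phi(y,u_n)\le\langle y-u_n,u_n-x_n\rangle,\qquad\forall y\in C.\tag{2.2}$$
For $y=x_*$ the left side is nonnegative. Expanding $a_n=\|(x_*-u_n)+(u_n-x_n)\|^2$ therefore gives
$$\|u_n-x_*\|^2\le a_n-d_n^2.\tag{2.3}$$
Since $Tx_*=x_*$, we also have
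$$\begin{aligned}\|x_{n+1}-x_*-\lambda_nv\|&=\|\alpha_n(f(u_n)-f(x_*))+(1-\alpha_n)(Tu_n-Tx_*)\|\\&\le(1-\lambda_n)\|u_n-x_*\|.\end{aligned}\tag{2.4}$$
Thus $\|x_{n+1}-x_*\|\le(1-\lambda_n)\|x_n-x_*\|+\lambda_n\|v\|$, and by induction $\|x_n-x_*\|\le\max\{\|x_0-x_*\|,\|v\|\}$. Hence $\{x_n\}$, $\{u_n\}$, $\{f(u_n)\}$ and $\{Tu_n\}$ are bounded. Squaring (2.4) and using (2.3), we obtain
$$a_{n+1}\le(1-\lambda_n)(a_n-d_n^2)+2\lambda_n\langle v,x_{n+1}-x_*\rangle.\tag{2.5}$$

**(II) Every weak cluster point of $\{\bar x_n\}$ lies in $\Omega$.** Since $a_n-d_n^2\ge0$, inequality (2.5) implies
$$0\le d_n^2\le a_n-a_{n+1}+2\lambda_n\langle v,x_{n+1}-x_*\rangle.$$
By Lemma 1.3, $\{d_n^2\}$ is null in mean. By the Cauchy–Schwarz inequality, so is $\{d_n\}$.

Suppose that $\bar x_{n_j}\to z$ weakly. Since $\|\bar x_n-\bar u_n\|\le\bar d_n\to0$, also $\bar u_{n_j}\to z$ weakly, and so $z\in C$. Fix $y\in C$. For some constant $K$ independent of $n$,
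$$\phi(y,u_n)\le Kd_n,\tag{2.6}$$
$$\begin{aligned}g_y(u_n)&\le\|u_n-Ty\|^2-\|Tu_n-Ty\|^2\\&\le\|x_n-Ty\|^2-\|x_{n+1}-Ty\|^2+K(d_n+\alpha_n).\end{aligned}\tag{2.7}$$
Here (2.6) follows from (2.2) and (ii). The first inequality in (2.7) is nonexpansiveness of $T$. The second holds because $\|\cdot-Ty\|^2$ is Lipschitz on bounded sets and $x_{n+1}-Tu_n=\alpha_n(f(u_n)-Tu_n)$.

The final bounds in (2.6) and (2.7) are null in mean, by Lemma 1.3 and $\bar d_n\to0$. Let $h$ be either $\phi(y,\cdot)$ or $g_y$. As $h$ is convex and weakly lower semicontinuous,
$$h(z)\le\liminf_{j\to\infty}h(\bar u_{n_j})\le\limsup_{n\to\infty}\frac1{W_n}\sum_{k=0}^nw_kh(u_k)\le0.$$
Since $y$ was arbitrary, Lemma 1.1 gives $z\in\Omega$.

**(III) Convergence.** Drop $d_n^2$ from (2.5) and multiply by $W_{n+1}$. By (1.3),
$$W_{n+1}a_{n+1}\le W_na_n+2w_{n+1}\langle v,x_{n+1}-x_*\rangle.$$
Summing these inequalities yields
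$$a_n\le2\langle v,\bar x_n-x_*\rangle+\frac{a_0-2\langle v,x_0-x_*\rangle}{W_n}.\tag{2.8}$$
Choose a subsequence along which $a_n$ tends to $\limsup_n a_n$ and the bounded sequence $\bar x_n$ converges weakly, say to $z$. By (II), $z\in\Omega$. Since $W_n\to\infty$, (2.8) gives
$$\limsup_{n\to\infty}a_n\le2\langle v,z-x_*\rangle\le0.$$
Thus $x_n\to x_*$, and $u_n\to x_*$ by (2.3). □

The other two theorems of [15] follow as special cases, the second again with no condition on the variation of $\{r_n\}$.

**Theorem 2.2.** *Let $H$, $C$, $f$ and $\{\alpha_n\}$ be as in Theorem 2.1, and let $T:C\to H$ be nonexpansive with $F(T)\ne\emptyset$. For each $x_0\in H$, the iteration*
$$x_{n+1}=\alpha_nf(P_Cx_n)+(1-\alpha_n)TP_Cx_n$$
*converges strongly to the unique point $x_*$ with $x_*=P_{F(T)}f(x_*)$.*

**Proof.** Apply Theorem 2.1 with $\phi=0$ and $r_n=1$. Then $EP(\phi)=C$ and $u_n=P_Cx_n$. □

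**Theorem 2.3.** *Let $H$, $C$, $\phi$, $f$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 2.1, with $EP(\phi)\ne\emptyset$. Starting from $x_0\in H$, define $u_n\in C$ by the first line of (2.1) and put*
$$x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)u_n.$$
*Then $\{x_n\}$ converges strongly to the unique point $x_*$ with $x_*=P_{EP(\phi)}f(x_*)$.*

**Proof.** Apply Theorem 2.1 with $T$ the identity on $C$, so that $\Omega=EP(\phi)$. □
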